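# A Short Proof of the Monotonicity of Aggregated Concentration Profiles in Ideal Multi-Component Distillation Columns

Claude

*Autonomous unpublished manuscript*

**Abstract** This note concerns steady-state distillation columns with constant relative volatilities, constant molar overflow, a single feed, a total condenser and a total reboiler. Mertens, Kunde, Kienle and Michaels showed that the total mole fraction of the $k$ most volatile components never decreases from the bottom of such a column to its top. They deduced this from their main theorem, which orders the relative increments of these totals in the stripping section, provided that the totals are positive. We give a short proof of that theorem under the same hypotheses. Compositions are compared by the ratios of consecutive totals. In these ratios, both the phase equilibrium and the mass balance are weighted means of two numbers, and the staircase argument for binary mixtures carries over to any number of components.

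## 1 Introduction

Monotonic concentration profiles are useful in the global optimization of distillation columns, because they help to pass variable bounds from tray to tray. Ballerstein et al. [1] exploited this for binary mixtures. With three or more components, the mole fraction of a single component may rise and then fall. Mertens, Kunde, Kienle and Michaels [4] therefore introduced *aggregated components*, each consisting of the $k$ most volatile single components, and proved that their profiles are monotonic in the ideal model recalled below. Their bound tightening strategy rests on this fact.

The central step in [4] is Theorem 1, an inequality between relative increments in the stripping section. It is proven there by induction over the trays. The first tray is handled by a separate computation. The induction step expands two increments in terms of growth factors, introduces an auxiliary factor by the intermediate value theorem, and compares the expansions through a chain of estimates. We are not aware of another proof.

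For binary mixtures, monotonicity can be read off the staircase of McCabe and Thiele [3]: the map from one tray to the next is increasing, and its first step goes up. We show that the same reason applies in general, once compositions are ordered suitably. No increments have to be estimated. The only inequality needed is that a weighted mean of two numbers grows with the numbers and with the weight of the larger one, and it is applied once to each of the two model equations.

Several ingredients are known. The order is, up to its direction, the reversed hazard rate order of probability theory [5, Section 1.B]. Its preservation under a decreasing weight function, which is Step 1 of our proof, is known from the theory of weighted distributions (see, e.g., [2]). The formula in Step 2 is a form of the usual expression for the reversed hazard rate of a mixture. The summation by parts in Step 1, the removal of absent components and the reflection that exchanges the two column sections are taken from [4]. The contribution of this note is to recognize the main theorem of [4] as a monotone iteration in this order. All facts that we use are proven below.

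Section 2 recalls the model and Section 3 introduces the order. Section 4 contains the proof and derives the monotonicity of the profiles in both sections and in the whole column.

## 2 Distillation Column Model

We use the aggregated model of [4, Section 3] and list only the equations that are needed. The mixture has $n$ components with constant relative volatilities
$$\alpha_1\ge\alpha_2\ge\dots\ge\alpha_n>0 .$$
A composition with mole fractions $p_1,\dots,p_n$ is represented by its aggregated concentrations $P_k=p_1+\dots+p_k$, with $P_0:=0$. Thus, compositions are the points of
$$\mathcal D:=\{P\in\mathbb R^n : 0\le P_1\le\dots\le P_n=1\}.$$
We write $\mathcal D_+$ for the set of all $P\in\mathcal D$ with $P_1>0$.

The vapor in *phase equilibrium* with a liquid $P$ has the composition $E(P)$ given by
$$E_k(P):=\frac{S_k(P)}{S_n(P)},\qquad S_k(P):=\sum_{j=1}^k\alpha_j(P_j-P_{j-1}),\qquad k=1,\dots,n. \tag{1}$$
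Both $\mathcal D$ and $\mathcal D_+$ are convex and are mapped into themselves by $E$.

The liquid and the vapor on tray $l$ of a section are denoted by $\boldsymbol X_l=(X_{k,l})_{k=1}^n\in\mathcal D$ and $\boldsymbol Y_l=(Y_{k,l})_{k=1}^n$. They satisfy $\boldsymbol Y_l=E(\boldsymbol X_l)$ for $l=1,\dots,u+1$, where $u$ bounds the length of the section.

In the *stripping section*, trays are counted upwards from the reboiler, and the mass balance is
$$\boldsymbol X_{l+1}=(1-\nu_{\mathrm s})\boldsymbol X_1+\nu_{\mathrm s}\boldsymbol Y_l,\qquad l=1,\dots,u. \tag{2}$$
In the *rectifying section*, trays are counted downwards from the condenser, and the mass balance is
$$\boldsymbol Y_{l+1}=(1-\nu_{\mathrm r})\boldsymbol Y_1+\nu_{\mathrm r}\boldsymbol X_l,\qquad l=1,\dots,u. \tag{3}$$
The flow ratios $\nu_{\mathrm s}$ and $\nu_{\mathrm r}$ lie in $[0,1]$. If the column uses $l^{\rm strip}$ and $l^{\rm rect}$ trays of the two sections, then the *coupling conditions* make the feed tray the next tray of both:
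$$\boldsymbol X^{\rm strip}_{l^{\rm strip}+1}=\boldsymbol X^{\rm feed}=\boldsymbol X^{\rm rect}_{l^{\rm rect}+1},\qquad \boldsymbol Y^{\rm feed}=E(\boldsymbol X^{\rm feed}). \tag{4}$$

## 3 Reformulation by Ratios of Aggregated Components

For $P\in\mathcal D_+$ and $k=1,\dots,n-1$, let $q_k(P):=P_k/P_{k+1}\in(0,1]$. We order $\mathcal D_+$ by
$$P\preceq Q\quad:\Longleftrightarrow\quad q_k(P)\le q_k(Q)\ \text{ for } k=1,\dots,n-1 .$$
Multiplying consecutive ratios and using $P_n=Q_n=1$, we see that
$$P\preceq Q\quad\Longrightarrow\quad \frac{P_j}{P_k}\le\frac{Q_j}{Q_k}\ \text{ and }\ P_j\le Q_j\qquad\text{for } 1\le j\le k\le n. \tag{5}$$

The proof rests on the following observation. Let $a\le b$, and let $s,t\ge0$ with $s+t>0$.

> **(W)** The weighted mean
> $$\frac{s\,a+t\,b}{s+t}=a+(b-a)\,\frac{t}{s+t}$$
> is at least $a$, and it does not decrease when any of $a$, $b$, $t$ are increased.

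To see this, increase $t$ first, using the right-hand side, and then $a$ and $b$, using the left-hand side.

## 4 Monotonicity of the Aggregated Concentration Profiles

We first prove the main theorem, which concerns the stripping section. The rectifying section is then reduced to this case.

### 4.1 Stripping Section

Equations (1) and (2), together with $\boldsymbol X_l\in\mathcal D_+$, form System (22) of [4]. The following statement is therefore exactly [4, Theorem 1].

**Theorem 1** *Let $\alpha_1\ge\dots\ge\alpha_n>0$ and $\nu_{\mathrm s}\in[0,1]$. Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_{u+1}\in\mathcal D_+$ satisfy (2) with $\boldsymbol Y_l=E(\boldsymbol X_l)$. Then*
$$\frac{X_{k,l+1}-X_{k,l}}{X_{k,l}}\ \ge\ \frac{X_{k+1,l+1}-X_{k+1,l}}{X_{k+1,l}} \tag{6}$$
*for $k=1,\dots,n-1$ and $l=1,\dots,u$.*

*Proof* Adding one to both sides of (6) and rearranging turns it into $q_k(\boldsymbol X_l)\le q_k(\boldsymbol X_{l+1})$. So we have to show that $\boldsymbol X_1\preceq\boldsymbol X_2\preceq\dots\preceq\boldsymbol X_{u+1}$. Let $P,Q\in\mathcal D_+$ and $k\in\{1,\dots,n-1\}$.

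*Step 1: Phase equilibrium.* Put $t_k(P):=\sum_{j=1}^k(\alpha_j-\alpha_{j+1})P_j/P_{k+1}\ge0$. Summation by parts gives
$$\frac{S_k(P)}{P_{k+1}}=\alpha_{k+1}\,q_k(P)+t_k(P),\qquad \frac{S_{k+1}(P)}{P_{k+1}}=\alpha_{k+1}+t_k(P),$$
and hence
$$q_k(E(P))=\frac{\alpha_{k+1}\cdot q_k(P)+t_k(P)\cdot 1}{\alpha_{k+1}+t_k(P)}. \tag{7}$$
This is a weighted mean of $q_k(P)\le 1$ and $1$. If $P\preceq Q$, then $q_k(P)\le q_k(Q)$, and $t_k(P)\le t_k(Q)$ by (5). Thus (W) yields
$$P\preceq Q\quad\Longrightarrow\quad P\preceq E(P)\preceq E(Q). \tag{8}$$

*Step 2: Mass balance.* Put $R:=\boldsymbol X_1$ and $M(P):=(1-\nu_{\mathrm s})R+\nu_{\mathrm s}P$. Then
$$q_k(M(P))=\frac{(1-\nu_{\mathrm s})R_{k+1}\cdot q_k(R)+\nu_{\mathrm s}P_{k+1}\cdot q_k(P)}{(1-\nu_{\mathrm s})R_{k+1}+\nu_{\mathrm s}P_{k+1}}. \tag{9}$$
This is a weighted mean of $q_k(R)$ and $q_k(P)$. If $R\preceq P\preceq Q$, then $q_k(R)\le q_k(P)\le q_k(Q)$, and $P_{k+1}\le Q_{k+1}$ by (5). Thus (W) yields
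$$R\preceq P\preceq Q\quad\Longrightarrow\quad M(P)\preceq M(Q). \tag{10}$$

*Step 3: Iteration.* We have $\boldsymbol X_1=M(R)$ and $\boldsymbol X_{l+1}=M(\boldsymbol Y_l)$. By (8), $R\preceq E(R)=\boldsymbol Y_1$, so (10) gives $\boldsymbol X_1\preceq\boldsymbol X_2$. If $\boldsymbol X_1\preceq\dots\preceq\boldsymbol X_{l+1}$ for some $l<u$, then $R\preceq\boldsymbol X_l\preceq\boldsymbol Y_l\preceq\boldsymbol Y_{l+1}$ by (8), so (10) gives $\boldsymbol X_{l+1}\preceq\boldsymbol X_{l+2}$. $\square$

Two remarks may help to place the argument.

- The componentwise order on $\mathcal D_+$ cannot replace $\preceq$, since $E$ does not preserve it. For $\alpha=(3,2,1)$, the value $E_1(P)=3P_1/(1+P_1+P_2)$ decreases in $P_2$.
- The second estimate in [4, (27)] involves a factor with the sign of $Y_{k,l}-Y_{k,l-1}$, which has to be non-negative. This sign is not discussed there. In the proof above, the ordering of the vapor compositions is supplied by (8).

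We now deduce the monotonicity of the profiles [4, Corollary 2]. Positivity is not required here.

**Corollary 2** *Let $\alpha_1\ge\dots\ge\alpha_n>0$ and $\nu_{\mathrm s}\in[0,1]$. Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_{u+1}\in\mathcal D$ satisfy (2) with $\boldsymbol Y_l=E(\boldsymbol X_l)$. Then $X_{k,l}$ and $Y_{k,l}$ are non-decreasing in $l$ for every $k$.*

*Proof* If $\boldsymbol X_1\in\mathcal D_+$, then all $\boldsymbol X_l$ lie in $\mathcal D_+$. Theorem 1 gives $\boldsymbol X_l\preceq\boldsymbol X_{l+1}$, and (8) gives $\boldsymbol Y_l\preceq\boldsymbol Y_{l+1}$. The claim follows from (5).

Otherwise, let $m$ be the largest index with $X_{m,1}=0$. By (1) and (2), we have $X_{k,l}=Y_{k,l}=0$ for all $k\le m$ and all $l$. Deleting the first $m$ components leaves a system of the same form, to which the first case applies. $\square$

### 4.2 Rectifying Section

The corresponding statement above the feed tray is [4, Corollary 3].

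**Corollary 3** *Let $\alpha_1\ge\dots\ge\alpha_n>0$ and $\nu_{\mathrm r}\in[0,1]$. Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_{u+1}\in\mathcal D$ and $\boldsymbol Y_l=E(\boldsymbol X_l)$ satisfy (3). Then $X_{k,l}$ and $Y_{k,l}$ are non-increasing in $l$ for every $k$.*

*Proof* For $P\in\mathcal D$, define $P^*\in\mathcal D$ by $P^*_k:=1-P_{n-k}$. This map lists the single components in reverse order, and it commutes with convex combinations. Let $E^*$ be the map (1) for the volatilities $\alpha_n^{-1}\ge\dots\ge\alpha_1^{-1}>0$.

In terms of single mole fractions, $\boldsymbol Y_l=E(\boldsymbol X_l)$ says that the vector $(y_i)$ is proportional to $(\alpha_ix_i)$. Equivalently, $(x_i)$ is proportional to $(\alpha_i^{-1}y_i)$. Together with (3), this gives
$$\boldsymbol X_l^*=E^*(\boldsymbol Y_l^*),\qquad \boldsymbol Y_{l+1}^*=(1-\nu_{\mathrm r})\boldsymbol Y_1^*+\nu_{\mathrm r}\boldsymbol X_l^* .$$
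These are the equations of a stripping section with liquid $\boldsymbol Y^*_l$ and vapor $\boldsymbol X^*_l$. By Corollary 2, both $1-Y_{k,l}$ and $1-X_{k,l}$ are non-decreasing in $l$ for $k<n$. For $k=n$ they vanish. $\square$

The trays of the rectifying section are counted downwards, and by (4) the two sections meet at the feed tray. Corollaries 2 and 3 therefore show that every aggregated concentration, in the liquid and in the vapor phase, is non-decreasing from the bottom to the top of the whole column.

## 5 Conclusion

The main theorem of [4] states that the ratios of consecutive aggregated concentrations do not decrease along the stripping section. In these ratios, the phase equilibrium and the mass balance take the form of the weighted means (7) and (9). The passage from one tray to the next is therefore order preserving on the compositions above that of the reboiler, and its first step goes up. This proves the theorem, and with it the monotonicity on which the bound tightening strategy of [4] is based. As in [4], the argument relies on constant relative volatilities and constant molar overflow.

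## References

1. Ballerstein, M., Kienle, A., Kunde, C., Michaels, D., Weismantel, R.: Deterministic global optimization of binary hybrid distillation/melt-crystallization processes based on relaxed MINLP formulations. Optimization and Engineering **16**(2), 409–440 (2015)
2. Bartoszewicz, J., Skolimowska, M.: Preservation of classes of life distributions and stochastic orders under weighting. Statistics & Probability Letters **76**(6), 587–596 (2006)
3. McCabe, W.L., Thiele, E.W.: Graphical design of fractionating columns. Industrial & Engineering Chemistry **17**(6), 605–611 (1925)
4. Mertens, N., Kunde, C., Kienle, A., Michaels, D.: Monotonic reformulation and bound tightening for global optimization of ideal multi-component distillation columns. Optimization and Engineering **19** (2018). Earlier version: Global optimization of ideal multi-component distillation columns. Report No. 567, TU Dortmund University (2017)
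5. Shaked, M., Shanthikumar, J.G.: Stochastic Orders. Springer, New York (2007)
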